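\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\mb}{\mathbf}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\Sq}{\bm{\Sigma}_{\mathbf{q}}}
\newcommand{\ls}{\mathrm{LS}}
\newcommand{\snr}{\mathrm{SNR}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

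\title{Sharp limits for stopping partial least squares\\ by ratios of condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In latent factor regression with irrelevant features, Finocchio and Krivobokova proposed to stop partial least squares (PLS) when the condition number of the projected covariance matrix is about to grow by more than a factor $t$. Their rule uses no more components than there are factors if the signal-to-noise ratio exceeds a multiple of an unquantified stability constant. Here the ratio that this guarantee requires in population is determined up to a factor depending only on $t$. In the worst case over models with $r$ factors and latent condition number at most $\kappa$, it is $t^{\min\{r,\pi/\omega\}}$ for an explicit angle $\omega=\omega(\kappa,t)$. It is bounded in $r$ if $(\sqrt\kappa-1)(\sqrt t-1)<2$ and has order $t^r$ otherwise. A threshold $t$ that makes the population rule both parsimonious and accurate, uniformly in $r$, exists if and only if $\kappa<3+2\sqrt2$. The sample rule is then studied for $n$ Gaussian observations of $p$ features, with $C\log n\le p\le cn$, noiseless factors, $\kappa<t$ and sufficiently strong irrelevant features. Its excess risk, in the worst case over all numbers of factors, has exact order $(p/n)^\gamma$ for an explicit $\gamma<1$. No stopping rule that uses at most $r$ components has a better rate. If $\kappa$ is known, monitoring only the smallest eigenvalue avoids both the exponential requirement and the slow rate, but may use more than $r$ components in samples.
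\end{abstract}

\section{Introduction}\label{sec:intro}

Datasets from chemistry and molecular biology often contain strongly correlated features, many of which vary widely without being informative about the response. The protein simulations analysed by \cite{kriv2012} are a typical case. Partial least squares (PLS) suits such data because it uses the response to build its components. Practitioners want to interpret these components, so they need a rule that stops the algorithm once the relevant structure has been found.

\cite{fk2023} study this question in an extended latent factor model. The features are the sum of $r$ latent factors, a small noise and an irrelevant part of arbitrary variance. Let $\kappa_s$ be the condition number of the covariance matrix on the span of the first $s$ PLS directions. Their rule stops at the first $s$ for which
\[
\kappa_{s+1}/\kappa_s>t .
\]
Their Theorem~3.4 states that, for $t\ge6$, the population rule stops after at most $r$ steps if the signal-to-noise ratio exceeds $(t+2)(C_r+1)$. Their Theorem~3.9 is a sample version with thresholds $t\ge11/4$. The quantity $C_r$ is a model-dependent stability constant for Krylov spaces, in the tradition of \cite{carpraux1996}, and its size is not determined. Neither theorem bounds the error of the stopped estimator.

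Related quantities appear elsewhere in the theory of PLS. The bounds of \cite{fk2026} also involve stability constants. Those of \cite{castelli2024} and \cite{castelli2026} for unregularized PLS require a sufficiently non-degenerate Krylov basis. \cite{blanchard2010} obtain consistency of kernel PLS by monitoring its empirical conditioning, and \cite{singer2016} use the residual-based rule of \cite{nemirovskii1986}. Ratios of consecutive eigenvalues are used to count factors by \cite{lam2012} and \cite{ahn2013}, but these are eigenvalues of one fixed matrix. In numerical analysis, \cite{scott1979} showed that an unfavourable starting vector can delay the convergence of the Lanczos eigenvalue approximations until the last step. We are not aware of a necessary condition for the ratio rule to work, or of a rate for the estimator it selects.

Our first contribution is the order of the signal-to-noise ratio that the population guarantee requires. In the worst case over models with $r$ factors and latent condition number at most $\kappa$, and up to constants depending only on $t$, it is
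\begin{equation}\label{eq:omega}
t^{\min\{r,\,\pi/\omega\}},\qquad
\omega:=\arccos\min\Big\{1,\ \frac{\kappa-1}{\kappa+1}\cdot\frac{t+1}{2\sqrt t}\Big\},
\end{equation}
with $\pi/0:=\infty$. When $\omega>0$, the stability constant can be replaced by a number depending only on $\kappa$ and $t$. When $\omega=0$, the elementary bound $t^r$ is sharp up to a constant. Combined with a risk bound, this shows that the rule can be tuned to work for all $r$ exactly when $\kappa<3+2\sqrt2$.

Our second contribution concerns the irrelevant features, which have no effect in population. We consider Gaussian samples with $C\log n\le p\le cn$, noiseless factors, $\kappa<t$ and sufficiently strong irrelevant features. The worst-case excess risk of the stopped estimator over all $r$ then has exact order $(p/n)^\gamma$, where $\gamma<1$ tends to zero as the irrelevant variance grows. The lower bound applies to every rule that uses at most $r$ components, so it measures the cost of the parsimony guarantee itself.

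\section{Extended Latent Factor Framework}\label{sec:model}

We write $\mR(\mb A)$ for the range of a matrix, $\|\cdot\|$ for Euclidean and operator norms, $\|\mb v\|_{\mb A}^2=\mb v^\top\mb A\mb v$, and $\mK_s(\mb A,\mb b)=\operatorname{span}\{\mb b,\dots,\mb A^{s-1}\mb b\}$. We use the second-moment structure of the model of \cite{fk2023}.

\begin{assumption}\label{ass:model}
The pair $(\mb x,y)\in\R^p\times\R$ satisfies
\[
y=\mb q^\top\ba+\varepsilon,\qquad \mb x=\mb q+\sigma\mb e+\mb x_{y^\perp},
\]
where $\mb q,\mb e,\mb x_{y^\perp},\varepsilon$ are centered, square integrable and mutually uncorrelated. The vectors $\mb q$ and $\mb e$ take values in the relevant subspace $\mathcal B_y$, and $\mb x_{y^\perp}$ in its orthogonal complement. The covariance matrices satisfy $\|\bS_{\mb e}\|=1$ and $\operatorname{rk}(\Sq)=r\ge1$. Finally, $\ba\in\mR(\Sq)=\mK_r(\Sq,\Sq\ba)$.
\end{assumption}

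The last condition says that no factor is redundant. All our examples are Gaussian and have $\bS_{\mb e}$ of full rank on $\mathcal B_y$, so they also meet the remaining requirements of that paper.

Let $\lambda_1(\Sq)\ge\dots\ge\lambda_r(\Sq)>0$ be the latent variances. The signal-to-noise ratio is $\snr:=\lambda_r(\Sq)/\sigma^2$. For $\kappa>1$, the class $\mM(r,\kappa)$ consists of all models, of any dimension $p$, with $r$ factors and $\lambda_1(\Sq)/\lambda_r(\Sq)\le\kappa$. We put $\bS=\E(\mb x\mb x^\top)$, $\bs=\E(\mb xy)=\Sq\ba$ and $\bb_{\ls}=\bS^\dagger\bs$. The excess risk over the latent coefficient vector is
\[
R^{(ex)}(\bb):=\E(y-\mb x^\top\bb)^2-\E(y-\mb x^\top\ba)^2 .
\]

\section{Partial Least Squares}\label{sec:pls}

Let $\bar m$ be the largest dimension of the spaces $\mK_s(\bS,\bs)$. For $s\le\bar m$, the population PLS solution $\bb_s$ minimizes $\E(y-\mb x^\top\bb)^2$ over $\mK_s(\bS,\bs)$, see \cite{helland1990}. Let $\theta_s$ and $\Theta_s$ be the minimum and maximum of $\mb v^\top\bS\mb v$ over unit vectors in that space, so that $\kappa_s=\Theta_s/\theta_s$. For $t>1$, the ratio rule is
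\[
m_t:=\min\big(\{1\le s<\bar m:\ \kappa_{s+1}/\kappa_s>t\}\cup\{\bar m\}\big).
\]
All results of this section are proved in Appendix~\ref{app:proofs}.

\subsection{Population Partial Least Squares}\label{sec:pop}

The guarantee $m_t\le r$ holds throughout $\mM(r,\kappa)$ above the critical ratio
\[
S(r,\kappa,t):=\sup\{\snr:\ \text{the model belongs to }\mM(r,\kappa)\text{ and }m_t>r\},
\]
and no smaller number has this property.

\begin{theorem}\label{thm:snr}
For every $t>1$ there are constants $0<c_t\le C_t<\infty$ such that, for all $r\ge1$ and $\kappa>1$, with $\omega$ as in Equation~\eqref{eq:omega},
\[
c_t\,t^{\min\{r,\pi/\omega\}}\ \le\ S(r,\kappa,t)\ \le\ C_t\,t^{\min\{r,\pi/\omega\}} .
\]
In particular, $S(r,\kappa,t)$ is bounded in $r$ if $(\sqrt\kappa-1)(\sqrt t-1)<2$, and has order $t^r$ otherwise.
\end{theorem}

The constants do not depend on $\kappa$, so the theorem also describes the transition. The critical latent condition number is
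\[
\kappa_c(t):=\Big(\frac{\sqrt t+1}{\sqrt t-1}\Big)^2 .
\]
As $\kappa\uparrow\kappa_c(t)$, the logarithm of $\sup_rS(r,\kappa,t)$ diverges at the rate $\{\kappa_c(t)-\kappa\}^{-1/2}$. The critical point itself belongs to the exponential regime.

Within $r+1$ steps, $\theta_s$ must descend from the latent variances to the noise level. The rule misses this descent if it is spread over many small steps. The proof shows that, when the latent spectrum is narrow, such a gradual descent lasts at most about $\pi/\omega$ steps. In the models used for the lower bound, $p=r+1$ and all ratios are strictly below $t$. By the law of large numbers, the sample rule also fails in each of them with probability tending to one.

A small $t$ favours parsimony, but may stop the algorithm before it is accurate.

\begin{theorem}\label{thm:acc}
(i) If $\kappa<t$, every model in $\mM(r,\kappa)$ with $\snr>\max\{1,2/(t-\kappa)\}$ satisfies
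\[
\frac{R^{(ex)}(\bb_{m_t})}{\|\ba\|_{\Sq}^2}\le\frac{16\,t}{t-\kappa}\ \snr^{-2}.
\]
(ii) If $\kappa\ge t$, there is a sequence of models in $\mM(2,\kappa)$ with $\snr\to\infty$ along which the left side tends to $(\kappa-1)^2/(\kappa+1)^2$.
\end{theorem}

Call $t$ \emph{valid for $\kappa$} if two conditions hold. First, $\sup_rS(r,\kappa,t)<\infty$. Second, $\limsup R^{(ex)}(\bb_{m_t})/\|\ba\|^2_{\Sq}\le0$ along every sequence in $\bigcup_r\mM(r,\kappa)$ with $\snr\to\infty$. The two theorems immediately give the following.

\begin{corollary}\label{cor:valid}
A threshold $t$ is valid for $\kappa$ if and only if
\[
\kappa<t<\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2 .
\]
A valid threshold exists if and only if $\kappa<3+2\sqrt2$, and $t=3+2\sqrt2$ is the only threshold that is valid for all such $\kappa$.
\end{corollary}

\subsection{Sample Partial Least Squares}\label{sec:sam}

Given $n$ i.i.d.\ observations $(\mb X,\mb y)$, a hat indicates that $(\bS,\bs)$ is replaced by $\wh\bS=\mb X^\top\mb X/n$ and $\wh\bs=\mb X^\top\mb y/n$. To isolate the effect of the irrelevant features we take $\sigma=0$. Let $\mG(p,\kappa,\Lambda)$ be the class of jointly Gaussian models under Assumption~\ref{ass:model}, in dimension $p$ and with any number of factors, such that
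\[
\sigma=0,\qquad 1\le\lambda_r(\Sq)\le\lambda_1(\Sq)\le\kappa,\qquad
\|\bS_{\mb x_{y^\perp}}\|\le\Lambda,\qquad \|\ba\|=1,\qquad \E\varepsilon^2=1 .
\]
In this class $R^{(ex)}(\bb)=\|\bb-\ba\|_{\bS}^2$. For $\Lambda\ge4\kappa$, define
\begin{equation}\label{eq:gamma}
g_0:=\arccosh\frac{\kappa+1}{\kappa-1},\qquad
g_1:=\arccosh\frac{2\Lambda-\kappa-1}{\kappa-1},\qquad
\gamma:=\frac{g_0}{g_1}\in(0,1).
\end{equation}

\begin{theorem}\label{thm:sam}
Let $1<\kappa<t$ and $\Lambda>\kappa\max\{t,4\}$. There are $c,C>0$, depending only on $(\kappa,t,\Lambda)$, such that the following holds whenever $n\ge2$ and $C\log n\le p\le cn$.
\begin{enumerate}
\item[(i)] For every model in $\mG(p,\kappa,\Lambda)$, with probability at least $1-Ce^{-cp}$,
\[
R^{(ex)}(\wh\bb_{\wh m_t})\le C\,(p/n)^\gamma .
\]
\item[(ii)] There is a model in $\mG(p,\kappa,\Lambda)$ with $r\le C\log(n/p)$ factors for which, with probability at least $1-Ce^{-cp}$, one has $\wh m_t=r$ and
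\[
R^{(ex)}(\bb)\ge c\,(p/n)^\gamma\qquad\text{for all }\bb\in\mK_r(\wh\bS,\wh\bs).
\]
\end{enumerate}
\end{theorem}

In part (ii) the rule finds the true number of factors and the estimator is still slow. The same bound holds for every choice of at most $r$ components, even one made by an oracle. The least favourable model changes with $n$, so this does not contradict the parametric rate of \cite{fk2023} for a fixed model. It shows that this rate cannot be made uniform in $r$, even when all variances are bounded above and below.

\subsection{Monitoring the Smallest Eigenvalue}\label{sec:level}

The loss in Theorem~\ref{thm:snr} comes from comparing only consecutive steps. In Theorem~\ref{thm:sam}, the rule is triggered by the largest eigenvalue. This suggests
\[
m^*:=\min\big(\{1\le s<\bar m:\ \theta_1/\theta_{s+1}>2\kappa\}\cup\{\bar m\}\big),
\]
which requires the bound $\kappa$ to be known. It is a one-sided version of the fixed cap on the condition number that \cite{fk2023} use in their simulations.

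\begin{proposition}\label{prop:level}
Let $\kappa>1$. (i) Every model in $\mM(r,\kappa)$ with $\snr>2\kappa$ satisfies $m^*\le r$ and $R^{(ex)}(\bb_{m^*})\le24\kappa\,\snr^{-2}\|\ba\|_{\Sq}^2$.

(ii) Let $\Lambda\ge4\kappa$. There are $c,C>0$, depending only on $(\kappa,\Lambda)$, such that for $p\le cn$ every model in $\mG(p,\kappa,\Lambda)$ satisfies $R^{(ex)}(\wh\bb_{\wh m^*})\le Cp/n$ with probability at least $1-Ce^{-cp}$.
\end{proposition}

By Theorem~\ref{thm:sam}(ii), this rule must sometimes use more than $r$ components in samples.

\section{Numerical Examples}\label{sec:num}

The values in this section come from closed formulas and involve no simulation. The default population threshold of \cite{fk2023} is $t=6$. It is close to the value $3+2\sqrt2\approx5.83$ in Corollary~\ref{cor:valid}, and it is valid exactly for $\kappa<\kappa_c(6)\approx5.66$. The next result, proved in Appendix~\ref{app:num}, describes what happens beyond that range.

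\begin{proposition}\label{prop:six}
(i) For $\kappa\ge\kappa_c(6)$ and all $r\ge1$, one has $0.07\cdot6^r\le S(r,\kappa,6)\le6^r$.

(ii) There is an absolute constant $c>0$ such that, for all large $r$, some model in $\mM(r,25)$ has the following properties. The coordinates of $\bs$ along the $r$ latent eigenvectors all have modulus $(1+o(1))r^{-1/2}$, and
\[
\snr\ge c\cdot1.3^{\,r},\qquad m_6=r+1,\qquad \|\bb_{m_6}-\ba\|\ge\|\ba\| .
\]
\end{proposition}

By part (i), the constant $C_r$ in Theorem~3.4 of \cite{fk2023} must be at least $0.008\cdot6^r-1$ in the worst case. Their simulation design has $r=25$ and $\kappa=25$. A guarantee covering all models with these two parameters requires a signal-to-noise ratio above $10^{18}$. Part (ii) shows that the requirement remains exponential when all factors covary equally with the response, and that missing the stop can ruin the estimate of $\ba$.

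For the sample rule, take their default threshold $t=11/4$ and latent variances in $[1,2]$. Irrelevant variances up to $\Lambda=10$ give exactly $\gamma=1/2$, and $\Lambda=51$ gives $\gamma=1/3$.

\section{Discussion}\label{sec:disc}

The population ratio rule needs no stability assumption when $\kappa<\kappa_c(t)$, and it needs an exponentially large signal-to-noise ratio otherwise. In Gaussian samples with strong irrelevant features, using at most $r$ components is incompatible with the rate $p/n$ uniformly in $r$. Both conclusions concern the worst case. The models attaining Theorem~\ref{thm:snr} give very unequal weights to the factors, and we have not determined the optimal base of the exponential for equal weights. Theorem~\ref{thm:sam} does not cover $\sigma>0$, $p>n$ or $\Lambda\le\kappa\max\{t,4\}$.

\appendix

\section{Auxiliary Results}\label{app:aux}

\subsection{Orthogonal Polynomials}

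We recall some standard facts, see \cite{szego1975} and \cite{hanke1995}. They hold equally for the population and the sample moments. Let $\nu$ be the spectral measure defined by $\int f\,d\nu=\bs^\top f(\bS)\bs$. It has $\bar m$ atoms, all in $(0,\infty)$. Orthonormalizing the Krylov sequence represents $\bS$ on $\mK_{\bar m}(\bS,\bs)$ by a Jacobi matrix $\mb J$, that is, a symmetric tridiagonal matrix with non-zero off-diagonal entries. We may take these entries negative. The extreme eigenvalues of the leading $s\times s$ block $\mb J_s$ are $\theta_s$ and $\Theta_s$. Conversely, if $\bS$ is a Jacobi matrix and $\bs$ is the first coordinate vector $\mb e_1$, then $\mK_s(\bS,\bs)$ is spanned by $\mb e_1,\dots,\mb e_s$.

The eigenvalues of $\mb J_s$ are the zeros of the monic orthogonal polynomial $P_s$ of $\nu$. They are simple, lie in the convex hull of the support, and interlace with the zeros of $P_{s+1}$. Moreover,
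\begin{equation}\label{eq:cg}
\|\bb_s-\bb_{\ls}\|_{\bS}^2=\min_Q\|Q(\bS)\bb_{\ls}\|_{\bS}^2=\min_Q\int Q(x)^2\,\frac{d\nu(x)}x,
\end{equation}
where $\deg Q\le s$ and $Q(0)=1$. In particular, the left side is non-increasing in $s$. The next lemma adapts the classical orthogonality argument of \cite{nemirovskii1986}.

\begin{lemma}\label{lem:level}
If $s<\bar m$, $\theta_{s+1}<a\le\theta_s$ and $b>a$, then
\[
\|\bb_s-\bb_{\ls}\|_{\bS}^2\le\int_{(0,b)}\frac{d\nu(x)}x+\max\Big\{\frac1a,\frac1{b-a}\Big\}\,\nu((0,b)).
\]
\end{lemma}

\begin{proof}
Let $\theta<\theta'$ be the two smallest zeros of $P_{s+1}$, so that $\theta<a\le\theta'$. Let $Q$ be proportional to $P_{s+1}(x)/(x-\theta)$, with $Q(0)=1$. Then $0\le Q(x)\le1-x/\theta'$ on $[0,\theta']$. By Equation~\eqref{eq:cg}, it suffices to bound the integral of $Q^2/x$ over $x\ge\min\{b,\theta'\}$.

Suppose $\theta'\ge b$. Orthogonality gives $\int(x-\theta)Q^2d\nu=0$, hence $(b-\theta)\int_{[b,\infty)}Q^2d\nu\le\theta\,\nu((0,\theta))$. This gives the claim with the factor $1/(b-a)$.

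Suppose $\theta'<b$. Orthogonality gives $\int Q^2\frac{x-\theta}{x-\theta'}\,d\nu=0$. The integrand is non-negative on $(0,\theta]$, at least $-1$ on $(\theta,\theta')$, and at least $Q^2$ on $[\theta',\infty)$. Hence $\int_{[\theta',\infty)}Q^2d\nu\le\nu((0,b))$, which gives the claim with the factor $1/a$.
\end{proof}

From now on $T_j$ is the Chebyshev polynomial of the first kind, transplanted from $[-1,1]$ to $[1,\kappa]$. Thus $|T_j(0)|=\cosh(jg_0)$ and $T_j(\Lambda)=\cosh(jg_1)$. The next lemma says that no measure has an essentially worse relation between the growth at these two points. The use of functions of the second kind to bound orthonormal polynomials from below is classical, see \cite{stahl1992}.

\begin{lemma}\label{lem:harnack}
Let $\Lambda\ge4\kappa$. There is $C=C(\kappa,\Lambda)$ such that every orthonormal polynomial $p_j$ of every probability measure $\mu$ on $[1,\kappa]$ satisfies $|p_j(\Lambda)|^\gamma\le C\,|p_j(0)|$.
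\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:coth}
\coth(g_0/2)\coth(g_1/2)<1/\gamma .
\end{equation}
Put $X=g_0/2$ and $Y=g_1/2$. Then $\cosh^2X=\kappa/(\kappa-1)$ and $\sinh^2Y=(\Lambda-\kappa)/(\kappa-1)\ge3\cosh^2X$. In particular, $Y\ge Y_0:=\log(2+\sqrt3)$, where $\sinh Y_0=\sqrt3$ and $Y_0\tanh Y_0>1$. The function $x\coth x-\log\cosh x$ has derivative $(\tanh x-x)/\sinh^2x\le0$ and tends to one at zero. The function $x\tanh x-\log\sinh x$ has derivative $(x-\coth x)/\cosh^2x$, which is positive for $x\ge Y_0$. Therefore
\[
Y\tanh Y>1+\log(\sinh Y/\sqrt3)\ge1+\log\cosh X\ge X\coth X,
\]
which is Equation~\eqref{eq:coth}.

The case $j=0$ is trivial, so let $j\ge1$ and $H(z)=\int p_j(x)(z-x)^{-1}d\mu(x)$. Orthogonality gives $p_j(z)H(z)=\int p_j(x)^2(z-x)^{-1}d\mu(x)$. Hence $H$ has no zero in $\mathbb C\setminus[1,\kappa]$, and
\begin{equation}\label{eq:second}
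|p_j(0)H(0)|\ge1/\kappa,\qquad |p_j(\Lambda)H(\Lambda)|\le1/(\Lambda-\kappa).
\end{equation}
The map $z(\zeta)=\frac{\kappa+1}2+\frac{\kappa-1}4(\zeta+\zeta^{-1})$ sends the punctured unit disc onto $\mathbb C\setminus[1,\kappa]$. With $\zeta_i=e^{-g_i}$, we have $z(-\zeta_0)=0$ and $z(\zeta_1)=\Lambda$. The generating function of the Chebyshev polynomials and orthogonality give
\[
H(z(\zeta))=\frac8{\kappa-1}\,\frac{\zeta^{j+1}}{1-\zeta^2}\,F(\zeta),\qquad
F(\zeta):=\sum_{l\ge j}\zeta^{l-j}\int p_jT_l\,d\mu .
\]
The coefficients of $F$ are bounded by one and $F(0)\ne0$. Thus $F$ has no zero in the unit disc and, for $\zeta_0<R<1$, the function $U=-\log\{(1-R)|F|\}$ is harmonic and non-negative on $|\zeta|<R$. Harnack's inequality, used twice, yields
\[
U(\zeta_1)\le\frac{R+\zeta_1}{R-\zeta_1}\cdot\frac{R+\zeta_0}{R-\zeta_0}\ U(-\zeta_0).
\]
By Equation~\eqref{eq:coth}, we can fix $R=R(\kappa,\Lambda)$ so that the factor on the right is at most $1/\gamma$. Then $|F(-\zeta_0)|\le C|F(\zeta_1)|^\gamma$. Since $\zeta_0=\zeta_1^\gamma$, also $|H(0)|\le C|H(\Lambda)|^\gamma$. Equation~\eqref{eq:second} completes the proof.
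\end{proof}

\subsection{Matrix Constructions}

The first lemma concerns the matrix studied by \cite{kms1953}.

\begin{lemma}\label{lem:kms}
Let $\varrho=t^{-1/2}$ and $d=\varrho/(1-\varrho)$. Let $\mu_-\le1\le\mu_+$ be the extreme eigenvalues of $\mb M=(\varrho^{|i-j|})_{i,j\le N}$. Then $\mu_+$ and $1/\mu_-$ are smaller than $\sqrt{\kappa_c(t)}$. If $N=1$ or $N+1+2d\le\pi/\omega$, then $\mu_+/\mu_-<\kappa$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. For $N\ge2$, the matrix $\mb Z=(1-\varrho^2)\mb M^{-1}$ is tridiagonal, with diagonal $(1,1+\varrho^2,\dots,1+\varrho^2,1)$ and off-diagonal entries $-\varrho$. Put $\omega'=\pi/(N+1+2d)$. Raising the first and last diagonal entries to $1+\varrho^2$ shows that
\[
\lambda_{\max}(\mb Z)\le1+\varrho^2+2\varrho\cos\tfrac\pi{N+1}<1+\varrho^2+2\varrho\cos\omega' .
\]
Let $\phi_j=\sin\{(j+d)\omega'\}=\phi_{N+1-j}$. Concavity of the sine gives $\phi_0/\phi_1\ge d/(d+1)=\varrho$. Hence the positive vector $\bm\phi=(\phi_1,\dots,\phi_N)^\top$ satisfies $\mb Z\bm\phi\ge(1+\varrho^2-2\varrho\cos\omega')\bm\phi$ entrywise. The eigenvector for $\lambda_{\min}(\mb Z)$ is positive by the Perron--Frobenius theorem. Taking the inner product with it gives $\lambda_{\min}(\mb Z)\ge1+\varrho^2-2\varrho\cos\omega'$.

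The first claim follows from $\cos\omega'<1$ and $\sqrt{\kappa_c(t)}=(1+\varrho)/(1-\varrho)$. The second follows because $\omega'\ge\omega$ implies $2\varrho\cos\omega'\le(1+\varrho^2)(\kappa-1)/(\kappa+1)$.
\end{proof}

\begin{lemma}\label{lem:slow}
In the notation of Lemma~\ref{lem:kms}, let $w>0$. There is a positive definite $N\times N$ Jacobi matrix $\mb J$ such that the numbers $L_s=1/\lambda_{\min}(\mb J_s)$ satisfy
\[
L_1\le\min\Big\{\mu_+,\frac t{t-1}\Big\}+w,\qquad L_{s+1}<tL_s\quad(s<N),\qquad L_N\ge wt^{N-1}.
\]
All eigenvalues of $\mb J$ are at most $1/\mu_-$, and all but the smallest are at least $1/\mu_+$.
\end{lemma}

\begin{proof}
Define a lower triangular matrix $\mb B$ by letting $\mb f=\mb B\bm\xi$ solve
\[
f_1=\xi_1,\qquad f_{i+1}=\varrho f_i+\sqrt{1-\varrho^2}\,\xi_{i+1}.
\]
Then $\mb B\mb B^\top=\mb M$. Put $\mb D=\mb I+wt^{N-1}\mb e_N\mb e_N^\top$ and $\bG=\mb B^\top\mb D\mb B$. Since $\mb B^{-1}$ is bidiagonal with non-zero entries on both diagonals, $\bG^{-1}$ is a Jacobi matrix. The Cholesky factorization in reversed order gives $\bG^{-1}=\mb C\mb C^\top$ with $\mb C$ upper bidiagonal, and $\mb J:=\mb C^\top\mb C$ is again a Jacobi matrix. By triangularity, the leading blocks are $\mb J_s=\mb C_s^\top\mb C_s$ and $\bG_s=(\mb C_s\mb C_s^\top)^{-1}$. So the eigenvalues of $\mb J_s$ are the reciprocals of those of $\bG_s$, and $L_s=\lambda_{\max}(\bG_s)$.

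The matrix $\bG$ is the sum of $\mb B^\top\mb B$ and a positive semidefinite matrix of rank one and norm $wt^{N-1}$. This gives the bound on $L_N$ and, by interlacing, the last assertion. The identity $L_1=\|\mb B\mb e_1\|^2+w$ gives the bound on $L_1$.

All entries of $\bG$ are positive. Let $\bm\xi$ be the positive unit eigenvector of $\bG_{s+1}$ for $L_{s+1}$, padded with zeros, and let $\mb f=\mb B\bm\xi$. The vector
\[
\bm\xi'=\big(\varrho\xi_1+\sqrt{1-\varrho^2}\,\xi_2,\ \xi_3,\dots,\xi_N,\ 0\big)^\top
\]
has norm at most one and is supported on the first $s$ coordinates. Also $\mb B\bm\xi'=(f_2,\dots,f_N,\varrho f_N)^\top\ge\varrho\mb f\ge0$ entrywise, and the first inequality is strict in the first entry. Since $\mb D$ is diagonal, $L_s\ge\|\mb B\bm\xi'\|_{\mb D}^2>\varrho^2\|\mb f\|_{\mb D}^2=L_{s+1}/t$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $\mb A$ be positive definite of size $r+1$, let $\mK_{r+1}(\mb A,\mb b)=\R^{r+1}$, let $\mb u\ne0$ be orthogonal to $\mb b$, and let $0<\epsilon<1$. Put $\mb S=\mb A-\mb A\mb u\mb u^\top\mb A/\|\mb u\|_{\mb A}^2$. Suppose that no eigenvector of $\mb S$ in $\mb u^\perp$ is orthogonal to $\mb b$. Then there is a Gaussian model under Assumption~\ref{ass:model}, with $r$ factors and no irrelevant features, such that
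\[
\bS=\mb A,\qquad\bs=\mb b,\qquad\Sq=(1-\epsilon)\mb S,\qquad
\sigma^2\le\|\mb A\mb u\|^2/\|\mb u\|_{\mb A}^2+\epsilon\|\mb A\| .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\mb S$ is positive semidefinite with range $\mb u^\perp$, which contains $\mb b$. Take $\ba=\Sq^\dagger\mb b$ and $\sigma^2\bS_{\mb e}=\mb A-\Sq\succeq\epsilon\mb A$, with $\sigma^2=\|\mb A-\Sq\|$. The condition on the eigenvectors is equivalent to $\mK_r(\Sq,\mb b)=\mb u^\perp$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:pop}}

For the upper bounds we rescale so that $\lambda_r(\Sq)=1$, and write $\eta=\sigma^2=1/\snr$. The Krylov spaces lie in $\mathcal B_y$, where $\bS$ acts as $\Sq+\eta\bS_{\mb e}$. By Weyl's inequality, this operator has $r$ eigenvalues in $[1,\kappa+\eta]$ and all others in $[0,\eta]$. Since $\bs\in\mR(\Sq)$, we obtain
\begin{equation}\label{eq:spec}
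\operatorname{spec}(\mb J)\subseteq[0,\eta]\cup[1,\kappa+\eta],\qquad\theta_1\ge1,\qquad\theta_{r+1}\le\eta\ \text{ if }\bar m>r .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:snr}, upper bound}]
Consider a model with $m_t>r$. Then $\bar m>r$ and, because $\Theta_s$ is non-decreasing,
\begin{equation}\label{eq:slow}
\theta_{s+1}\ge\theta_s/t,\qquad1\le s\le r .
\end{equation}
Together with Equation~\eqref{eq:spec}, this gives $\snr\le t^r$. It remains to prove $\snr\le Ct^{\pi/\omega}$ when $\omega>0$, that is, when $\kappa<\kappa_c(t)$. Here and below $C$ depends only on $t$. It suffices to show that every integer $k\ge1$ with $\eta\le t^{-k}/4$ satisfies $k\le\pi/\omega+C$.

Fix such a $k$. Let $s_0\le r$ be the last index with $\theta_{s_0}\ge1/2$, and put $x_j=\theta_{s_0+j}$. By induction from Equations~\eqref{eq:spec} and~\eqref{eq:slow}, we have $s_0+k\le r$ and
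\begin{equation}\label{eq:window}
2\eta\le t^{-j}/2\le x_j<1/2,\qquad\eta/x_j\le t^{-(k-j)},\qquad1\le j\le k .
\end{equation}
Let $\mb u_j$ be the positive unit eigenvector of $\mb J_{s_0+j}$ for $x_j$, padded with zeros. Put $G_{ij}=\mb u_i^\top\mb u_j\in[0,1]$ and
\[
f_1(x)=(x-\eta)(x-1),\qquad f_2(x)=x(x-\kappa-\eta).
\]
Equation~\eqref{eq:spec} gives $f_1(\mb J)\succeq0\succeq f_2(\mb J)$.

\emph{Step 1: the vectors $\mb u_j$ are nearly parallel.} For $s=s_0+j$, the matrix $\mb J_s$ has only one eigenvalue below one. Otherwise it would have two in $(\eta,1)$. A non-zero combination $\mb z$ of their eigenvectors with $z_s=0$ would then satisfy $\mb z^\top f_1(\mb J)\mb z=\mb z^\top f_1(\mb J_s)\mb z<0$, a contradiction. For $i\le j$ it follows that $x_i=\mb u_i^\top\mb J\mb u_i\ge1-G_{ij}^2$. Hence
\begin{equation}\label{eq:G}
0\le1-G_{ij}\le x_{i\wedge j}.
\end{equation}

\emph{Step 2: the numbers $x_j$ decay geometrically.} We use a one-step estimate of the type familiar from gradient eigensolvers, see \cite{knyazev2003}. Let $\psi(x)=(\kappa+\eta-x)^2$. On the spectrum of $\mb J$,
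\[
(x-\eta)\psi(x)\le\psi(1)(x-\eta),\qquad(1-x)\psi(x)\ge\psi(\eta)(1-x).
\]
Integrate both inequalities against the spectral measure of $\mb J$ at $\mb u_j$. The vector $\{(\kappa+\eta)\mb I-\mb J\}\mb u_j$ is supported on the first $s_0+j+1$ coordinates, so its Rayleigh quotient is at least $x_{j+1}$. For $j<k$ we get
\[
\frac{x_{j+1}-\eta}{1-x_{j+1}}\le\frac{\psi(1)}{\psi(\eta)}\cdot\frac{x_j-\eta}{1-x_j},\qquad
\frac{\psi(1)}{\psi(\eta)}\le\chi:=\Big(1-\frac3{4\kappa_c(t)}\Big)^2<1 .
\]
Since $2\eta\le x_j<1/2$, this gives $x_j\le2\chi^{j-1}$.

\emph{Step 3: a positive semidefinite matrix.} Tridiagonality gives $\mb J\mb u_j=x_j\mb u_j+h_j\mb e_{s_0+j+1}$ for some number $h_j$. For $i<j$, both $\mb u_i$ and $\mb J\mb u_i$ are orthogonal to $\mb e_{s_0+j+1}$. Hence every monic quadratic $f$ satisfies
\[
\mb u_i^\top f(\mb J)\mb u_j=f(x_{i\vee j})\,G_{ij}+h_j^2\,\mathbf 1\{i=j\}.
\]
The matrices with entries $\mb u_i^\top f_1(\mb J)\mb u_j$ and $-(-1)^{i-j}\mb u_i^\top f_2(\mb J)\mb u_j$ are positive semidefinite, and the unknown $h_j$ cancel in their sum. The alternating signs play the same role as in the theorem on optimal diagonal scaling of \cite{forsythe1955}.

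By Equation~\eqref{eq:slow}, $y_j=t^jx_j$ is non-decreasing. With $\varrho=t^{-1/2}$, the matrix with entries
\[
\frac{\min\{y_i,y_j\}}{\sqrt{x_iy_i}\sqrt{x_jy_j}}=\frac{\varrho^{|i-j|}}{x_{i\vee j}}
\]
is positive semidefinite. We multiply it entrywise with the sum above. By the Schur product theorem, the resulting matrix $\mb W$ is positive semidefinite. Its entries are
\[
W_{ij}=\varrho^{|i-j|}G_{ij}\big\{(-1)^{i-j}(\kappa+\eta-x)-(1-\eta/x)(1-x)\big\},\qquad x=x_{i\vee j}.
\]
By Step 2 and Equations~\eqref{eq:window} and~\eqref{eq:G},
\[
W_{ij}=\kappa(-\varrho)^{|i-j|}-\varrho^{|i-j|}+E_{ij},\qquad
|E_{ij}|\le C\varrho^{|i-j|}\big(\chi^{i\wedge j}+t^{-(k-i\vee j)}\big).
\]

\emph{Step 4: a test vector.} Let $\omega_k=\pi/(k+1)$ and $\phi_j=\sin(j\omega_k)$ for $j\in\mathbb Z$. Then $|\phi_j|\le\omega_k\min\{|j|,|k+1-j|\}$, so that $\sum_{i,j=1}^k|E_{ij}|\phi_i\phi_j\le C\omega_k^2$. Next,
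\[
\sum_{j\in\mathbb Z}(\pm\varrho)^{|i-j|}\phi_j=\frac{1-\varrho^2}{1+\varrho^2\mp2\varrho\cos\omega_k}\,\phi_i .
\]
Multiply by $\phi_i$ and sum over $1\le i\le k$. By the same bound on $|\phi_j|$, the terms with $j\le0$ or $j>k$ contribute at most $C\omega_k^2$ in absolute value. Since $\sum_{i=1}^k\phi_i^2=(k+1)/2$ and $\mb W\succeq0$,
\[
0\le\frac{(k+1)(1-\varrho^2)}2\Big\{\frac\kappa{1+\varrho^2+2\varrho\cos\omega_k}-\frac1{1+\varrho^2-2\varrho\cos\omega_k}\Big\}+C\omega_k^2 .
\]
Over a common denominator, which is at most $4$, the braces have numerator $2\varrho(\kappa+1)(\cos\omega-\cos\omega_k)$. Therefore $(k+1)(\cos\omega_k-\cos\omega)\le C\omega_k^2$.

If $k+1\le\pi/\omega$, there is nothing to prove. Otherwise $\omega_k<\omega\le\pi/2$, so that $\cos\omega_k-\cos\omega\ge(\omega^2-\omega_k^2)/\pi$. We conclude that
\[
k+1-\frac\pi\omega=\frac\pi\omega\Big(\frac\omega{\omega_k}-1\Big)\le(k+1)\Big(\frac{\omega^2}{\omega_k^2}-1\Big)\le C .\qedhere
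\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:snr}, lower bound}]
Let $\ell_0$ be the smallest integer with $t^{\ell_0-1}>\kappa_c(t)$. With $d$ as in Lemma~\ref{lem:kms}, put
\[
N=\max\big\{1,\ \lfloor\min\{r+1-\ell_0,\ \pi/\omega-1-2d\}\rfloor\big\},\qquad\ell=r+1-N\ge1 .
\]
Then $N\ge\min\{r,\pi/\omega\}-C$ and $\mu_+/\mu_-<\kappa$. Choose $d_1=1/\mu_-\ge\dots\ge d_\ell=1/\mu_+$ in geometric progression. Consecutive ratios are below $t$, because either $\ell\ge\ell_0$, or $N=1$ and $\mu_\pm=1$. Take $\mb J$ from Lemma~\ref{lem:slow} with $w=(t-1)/2$, and set
\[
\mb A_\epsilon=\begin{pmatrix}\diag(d_1,\dots,d_\ell)&0\\0&\mb J\end{pmatrix}
+\epsilon\sum_{i=1}^\ell(\mb e_i\mb e_{i+1}^\top+\mb e_{i+1}\mb e_i^\top).
\]
Every leading block of $\mb A_0$ has largest eigenvalue $d_1$. The smallest eigenvalue of the $s$-th block is $d_s$ for $s\le\ell$, and $1/\max\{\mu_+,L_{s-\ell}\}$ for $s>\ell$. Since $L_1\le\mu_++w<t\mu_+$ and $L_{s+1}<tL_s$, all ratios of consecutive condition numbers are strictly below $t$. This persists for small $\epsilon>0$, and $\mb A_\epsilon$ is then a positive definite Jacobi matrix. Hence $m_t=r+1$ for the moments $(\mb A_\epsilon,\mb e_1)$.

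We apply Lemma~\ref{lem:real} with $\mb b=\mb e_1$. For $\mb u$ we take the unit eigenvector of $\mb J$ for $1/L_N$, preceded by $\ell$ zeros. Then $\mb A_\epsilon\mb u=\mb u/L_N+\epsilon u_{\ell+1}\mb e_\ell$, so $\mb S$ and $\mb A_\epsilon$ have the same first $\ell-1$ rows. Suppose that $\mb S\mb z=\lambda\mb z$, $\mb z\perp\mb u$ and $z_1=0$. These rows give $z_1=\dots=z_\ell=0$. Hence $\mb u^\top\mb A_\epsilon\mb z=0$ and $\mb A_\epsilon\mb z=\lambda\mb z$, and the remaining rows give $\mb z=0$. So the lemma applies.

As $\epsilon\to0$, we have $\limsup\sigma^2\le1/L_N$ and $\Sq\to\mb A_0-\mb u\mb u^\top/L_N$. The $r$ non-zero eigenvalues of this limit lie in $[1/\mu_+,1/\mu_-]$. Thus the model belongs to $\mM(r,\kappa)$ for small $\epsilon$, and
\begin{equation}\label{eq:lower}
S(r,\kappa,t)\ge\frac{L_N}{\mu_+}\ge\frac{w\,t^{N-1}}{\sqrt{\kappa_c(t)}} .
\end{equation}
The bound on $N$ gives the claim.
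\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:acc}}]
Suppose $\eta<1$. Let $\mb P$ be the spectral projection of $\bS$, restricted to $\mathcal B_y$, for the eigenvalues below one. These are at most $\eta$, so $\|\mb P\Sq\|\le\|\mb P\bS\|+\eta\le2\eta$. Hence $\mb P\bs=\mb P\Sq\ba$ and $\mb P\ba=\mb P\Sq\Sq^\dagger\ba$ both have norm at most $2\eta\|\ba\|$. It follows that $\nu((0,1))\le4\eta^2\|\ba\|^2$ and
\[
\|\ba-\bb_{\ls}\|_{\bS}^2\ge\|\mb P\bb_{\ls}\|_{\bS}^2-2(\mb P\ba)^\top\mb P\bs\ge\int_{(0,1)}\frac{d\nu(x)}x-8\eta^2\|\ba\|^2 .
\]
Now $R^{(ex)}(\bb_s)=\|\bb_s-\bb_{\ls}\|_{\bS}^2-\|\ba-\bb_{\ls}\|_{\bS}^2$ is non-increasing in $s$ and non-positive at $s=\bar m$. Let $0<a<1$, and suppose that $m=\bar m$ or $\theta_{m+1}<a$. In the second case we apply Lemma~\ref{lem:level} with $b=1$ at the index $s\le m$ with $\theta_{s+1}<a\le\theta_s$. Since $\|\ba\|\le\|\ba\|_{\Sq}$, in both cases
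\begin{equation}\label{eq:risk}
R^{(ex)}(\bb_m)\le\Big(4\max\Big\{\frac1a,\frac1{1-a}\Big\}+8\Big)\eta^2\|\ba\|_{\Sq}^2 .
\end{equation}

(i) If $m_t<\bar m$, then $\kappa_{m_t+1}>t$, so that $\theta_{m_t+1}<(\kappa+\eta)/t\le a:=(t+\kappa)/(2t)$. Equation~\eqref{eq:risk} gives the claim.

(ii) Take $p=2$, $\Sq=\diag(1,\kappa)$, $\bs=(1,1)^\top$ and $\bS_{\mb e}=\diag(1/(2\kappa),1)$. For $\sigma>0$ we have $\kappa_2>\kappa\ge t$, so $m_t=1$. As $\sigma\to0$, the relative excess risk tends to $1-4/\{(1+\kappa)(1+1/\kappa)\}=(\kappa-1)^2/(\kappa+1)^2$.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:sam} and~\ref{sec:level}}

Let $\delta=\sqrt{p/n}$, which we may assume to be small. Constants depend only on the parameters named in the statement being proved. The singular values of an $n\times k$ standard Gaussian matrix with $k\le p$ lie in $[\sqrt n-2\sqrt p,\sqrt n+2\sqrt p]$ with probability at least $1-2e^{-p/2}$, see \cite{davidson2001}. Also, $n\|\wh\bb_{\ls}-\ba\|^2_{\wh\bS}$ is chi-squared with at most $p$ degrees of freedom. So, with probability at least $1-3e^{-p/2}$,
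\begin{equation}\label{eq:event}
(1-2\delta)^2\bS\preceq\wh\bS\preceq(1+2\delta)^2\bS,\qquad\|\wh\bb_{\ls}-\ba\|_{\wh\bS}\le2\delta .
\end{equation}
We work on this event. Since $\wh\bs=\wh\bS\wh\bb_{\ls}$ and $\bs=\bS\ba$, it implies $\|\wh\bS-\bS\|+\|\wh\bs-\bs\|\le C\delta$. Note also that $1\le\|\bs\|\le\kappa$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sam}(i)}]
Let $P(x)=\prod_{l\le j}(x-z_l)$ with all $z_l\in[1,\kappa]$ and $j\le1/\delta$. We have $\|\wh\bS-z_l\|\le(1+C\delta)(\Lambda-z_l)$. On the invariant subspace $\mR(\Sq)$, the norm of $\bS-z_l$ is at most $(\Lambda-z_l)/3$. The identity
\[
P(\wh\bS)-P(\bS)=\sum_{i\le j}\ \prod_{l>i}(\wh\bS-z_l)\ (\wh\bS-\bS)\ \prod_{l<i}(\bS-z_l)
\]
and a geometric sum then give
\begin{equation}\label{eq:pert}
\|P(\wh\bS)\|\le CP(\Lambda),\qquad
\|P(\wh\bS)\ba-P(\bS)\ba\|+\|P(\wh\bS)\wh\bs-P(\bS)\bs\|\le C\delta P(\Lambda).
\end{equation}

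The probability measure $\mu=\nu/\|\bs\|^2$ has $r$ atoms in $[1,\kappa]$. For $0\le j\le r$, let $h_j$ be the norm of $P_j$ in $L^2(\mu)$, so that $h_r=0$. Put
\[
A_j=h_j/|P_j(0)|,\qquad B_j=h_j/P_j(\Lambda).
\]
Lemma~\ref{lem:harnack} gives $A_j\le CB_j^\gamma$. Since $P_{j+1}$ has minimal norm among monic polynomials of its degree, $h_{j+1}\le h_j(\kappa-1)/2$. Interlacing gives $P_{j+1}(\Lambda)\ge(\Lambda-\kappa)P_j(\Lambda)$. Thus $B_0=1$ and $B_{j+1}\le B_j/6$.

Fix $\xi\in(0,1)$ with $\kappa+\xi\le t(1-\xi)$ and $t(\kappa+\xi)<\Lambda-\xi$. For a constant $K\ge1$ chosen below, and $\delta<1/K$, let $s$ be the first index with $B_s\le K\delta$. Then $1\le s\le r$ and $s\le1+\log_6(1/\delta)$. The vectors $P_j(\bS)\bs/(h_j\|\bs\|)$, $j<s$, are orthonormal and lie in $\mR(\Sq)$. The vectors $P_j(\wh\bS)\wh\bs/(h_j\|\bs\|)$, $j<s$, span $\mK_s(\wh\bS,\wh\bs)$. By Equation~\eqref{eq:pert}, the distances between corresponding vectors sum to at most $C\sum_{j<s}\delta/B_j\le C/K$, where $C$ does not depend on $K$. For $K$ large and $\delta$ small, it follows that $\mK_s(\wh\bS,\wh\bs)$ has dimension $s$ and
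\begin{equation}\label{eq:nostop}
1-\xi\le\wh\theta_s\le\wh\Theta_s\le\kappa+\xi .
\end{equation}
In particular, $\wh\kappa_s\le t$, so that $\wh m_t\ge s$.

Let $Q=P_s/P_s(0)$. Then $\|Q(\bS)\ba\|\le\|Q(\bS)\bs\|\le\kappa A_s\le C\delta^\gamma$. By interlacing and $B_{s-1}>K\delta$,
\[
|Q(\Lambda)|\le\Lambda\,\frac{P_{s-1}(\Lambda)}{|P_{s-1}(0)|}=\Lambda\,\frac{A_{s-1}}{B_{s-1}}\le CB_{s-1}^{\gamma-1}\le C\delta^{\gamma-1}.
\]
Equations~\eqref{eq:cg}, \eqref{eq:event} and~\eqref{eq:pert} now yield
\[
\|\wh\bb_{\wh m_t}-\wh\bb_{\ls}\|_{\wh\bS}\le\|Q(\wh\bS)\wh\bb_{\ls}\|_{\wh\bS}\le C\|Q(\bS)\ba\|+C\delta|Q(\Lambda)|\le C\delta^\gamma .
\]
By Equation~\eqref{eq:event} again, $\|\wh\bb_{\wh m_t}-\ba\|_{\bS}\le C\delta^\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sam}(ii)}]
Let $z_1,\dots,z_r$ be the zeros of $T_r$. Take
\[
\bS=\diag(z_1,\dots,z_r,\Lambda,\dots,\Lambda),\qquad\ba=r^{-1/2}(\mb e_1+\dots+\mb e_r),
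\]
where the last $p-r$ features are irrelevant. For $Q=\sum_{j\le r}c_jT_j$, write $\mb c=(c_0,\dots,c_r)$ and $\mb c'=(c_0,\dots,c_{r-1})$. Discrete orthogonality of the Chebyshev polynomials gives
\begin{equation}\label{eq:disc}
\|\mb c'\|^2\le\frac2r\sum_{i\le r}Q(z_i)^2 .
\end{equation}
Each atom of $\mu$ has mass at least $1/(\kappa^2r)$. Applying Equation~\eqref{eq:disc} to $P_{r-1}$ therefore gives $B_{r-1}\ge c_*e^{-rg_1}$ for a constant $c_*>0$. We choose the largest $r$ with $c_*e^{-rg_1}>K\delta$. Then
\[
c\delta\le e^{-rg_1}\le C\delta,\qquad1\le r\le C\log(1/\delta),\qquad r\le p/2,
\]
where the last bound uses $p\ge C\log n$. The index $s$ in the proof of part (i) equals $r$.

The matrix $\wh\bS$ has $p-r$ eigenvalues within $C\delta$ of $\Lambda$, which we call large. The others, $\wh z_1,\dots,\wh z_r$, satisfy $|\wh z_i-z_i|\le C\delta$. To an eigenvalue $\lambda$ with unit eigenvector $\mb v$ we attach the weight $\lambda(\mb v^\top\wh\bb_{\ls})^2$. The $z_i$ are at distance at least $c/r^2$ from each other, and $\delta r^{5/2}\to0$ as $\delta\to0$. By the theorem of \cite{davis1970}, the eigenvector for $\wh z_i$ is within $C\delta r^2$ of $\pm\mb e_i$. Also $\|\wh\bb_{\ls}-\ba\|\le C\delta$, so each $\wh z_i$ has weight at least $c/r$.

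Given $\mb X$, the variables $\sqrt\lambda\,\mb v^\top\wh\bb_{\ls}$ are independent Gaussians with variance $1/n$. A non-central chi-squared variable is stochastically larger than the central one. Hence the large eigenvalues have total weight at least $\delta^2/4$ with probability at least $1-e^{-cp}$. We add this to our event.

The vector $\prod_{i\le r}(\wh\bS-\wh z_i)\wh\bs$ lies in $\mK_{r+1}(\wh\bS,\wh\bs)$. It is non-zero and is a combination of eigenvectors with large eigenvalues. Its Rayleigh quotient is thus at least $\Lambda-\xi$, which exceeds $t\wh\Theta_r$ by Equation~\eqref{eq:nostop}. Therefore $\wh\kappa_{r+1}/\wh\kappa_r>t$ and $\wh m_t=r$.

Let $\bb\in\mK_r(\wh\bS,\wh\bs)$. Then $\wh\bb_{\ls}-\bb=Q(\wh\bS)\wh\bb_{\ls}$ for some $Q=\sum_{j\le r}c_jT_j$ with $Q(0)=1$. Put $\Delta=\|\wh\bb_{\ls}-\bb\|_{\wh\bS}$. The bounds on the weights give
\[
\frac1r\sum_{i\le r}Q(\wh z_i)^2\le C\Delta^2,\qquad|Q(\lambda)|\le2\Delta/\delta\ \text{ for some large eigenvalue }\lambda .
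\]
For $j\le r$, we have $|T_j'|\le Cr^2$ within distance $C\delta$ of $[1,\kappa]$. The first bound and Equation~\eqref{eq:disc} thus give $\|\mb c'\|\le C\Delta+C\delta r^{5/2}\|\mb c\|$. Next, $T_r(\lambda)\ge c/\delta$ and $\sum_{j<r}T_j(\lambda)^2\le C/\delta^2$, so the second bound gives $|c_r|\le C(\Delta+\|\mb c'\|)$. For small $\delta$ these two inequalities imply $\|\mb c\|\le C\Delta$. Consequently,
\[
1=Q(0)\le Ce^{rg_0}\|\mb c\|\le C\delta^{-\gamma}\Delta .
\]
Since $\gamma<1$, Equation~\eqref{eq:event} gives $\|\bb-\ba\|_{\bS}\ge(\Delta-2\delta)/(1+2\delta)\ge c\delta^\gamma$ for small $\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:level}}]
(i) We rescale as before, so that $\eta<1/(2\kappa)$. By Equation~\eqref{eq:spec}, the level $a=\theta_1/(2\kappa)$ lies in $[1/(2\kappa),3/4]$. If $\bar m>r$, then $\theta_{r+1}\le\eta<a$. Hence $m^*\le r$, and Equation~\eqref{eq:risk} gives the risk bound.

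(ii) If the sample Krylov sequence is exhausted at $\wh m^*$, the estimator is $\wh\bb_{\ls}$ and Equation~\eqref{eq:event} applies. Otherwise we use the sample version of Lemma~\ref{lem:level} with $b=3/4$ and $a=\wh\theta_1/(2\kappa)$, which lies in $[1/(3\kappa),2/3]$ for small $\delta$. Let $\wh{\mb P}$ be the spectral projection of $\wh\bS$ for $(0,3/4)$. The subspace $\mR(\Sq)$ is invariant under $\bS$ with spectrum in $[1,\kappa]$, so the theorem of \cite{davis1970} gives $\|\wh{\mb P}\ba\|\le4\|\wh\bS-\bS\|$. Hence
\[
\wh\nu((0,b))\le\int_{(0,b)}\frac{d\wh\nu(x)}x=\|\wh{\mb P}\wh\bb_{\ls}\|_{\wh\bS}^2\le C\delta^2 .
\]
The lemma and Equation~\eqref{eq:event} give the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:num}}\label{app:num}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:six}}]
(i) The upper bound was shown after Equation~\eqref{eq:slow}. For the lower bound, we repeat the construction for Theorem~\ref{thm:snr} with $t=6$, $N=r$, $w=1$, $\ell=1$ and $d_1=1/\mu_-$. The first ratio of condition numbers is $d_1L_1<2.38\cdot2.2<6$, and the later ones are $L_{s+1}/L_s<6$. Equation~\eqref{eq:lower} gives $S(r,\kappa,6)\ge6^{r-1}/2.38\ge0.07\cdot6^r$.

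(ii) Let $z_i=13+12\cos\{(2i-1)\pi/(2r)\}$ and $\epsilon=1.3^{-r}$. Put
\[
\mb A=\diag(z_1,\dots,z_r,0)+\epsilon\mb I,\qquad
\mb b=(r^{-1/2},\dots,r^{-1/2},\epsilon)^\top,
\]
and $\mb u=(-\epsilon r^{-1/2},\dots,-\epsilon r^{-1/2},1)^\top$. Then $\mb u\perp\mb b$, $\|\mb A\mb u\|\le C\epsilon$ and $\|\mb u\|_{\mb A}^2\ge\epsilon$. So the matrix $\mb S$ in Lemma~\ref{lem:real} is within $C\epsilon$ of $\mb A$. The $z_i$ are at distance at least $c/r^2$ from each other and from $1$ and $25$. Hence, for large $r$, the non-zero eigenvalues of $\mb S$ lie in $(1,25)$ and their eigenvectors are within $C\epsilon r^2$ of $\pm\mb e_i$. The lemma gives a model in $\mM(r,25)$ with $\sigma^2\le C\epsilon$ and the stated coordinates of $\bs$.

Let $\mu$ be the arcsine law on $[1,25]$. It agrees with the uniform law on the $z_i$ for polynomials of degree less than $2r$. For $s\le r$, this gives $\theta_s=\epsilon+1/L_s$ with
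\[
L_s=\max_{\deg Q<s}\frac{\int Q^2d\mu+\epsilon^2Q(0)^2}{\int xQ^2d\mu}.
\]
Thus $\max\{L_s^0,\epsilon^2K_s\}\le L_s\le L_s^0+\epsilon^2K_s$. Here $L_s^0=1/\{13-12\cos(\pi/(2s))\}$ and $K_s=\sum_{j<s}p_j(0)^2$, where $p_j$ are the orthonormal polynomials of $x\,d\mu$. This measure has a continuous positive density with respect to $\mu$, so Theorem~12.1.2 of \cite{szego1975} shows that $(2/3)^j|p_j(0)|$ has a finite positive limit. The same is then true of $(4/9)^sK_s$. Hence there is an absolute constant $s_1\ge2$ such that
\[
\frac{\theta_s}{\theta_{s+1}}\le\frac{L_{s+1}}{L_s}\le\frac{L_{s+1}^0}{L_s^0}+\frac{K_{s+1}}{K_s}\le4,\qquad s_1\le s<r .
\]
Since $\theta_{r+1}=\epsilon$ and $1.3^3<9/4$, also $\theta_r/\theta_{r+1}\le1+1/(\epsilon^3K_r)\le4$ for large $r$.

For fixed $s$ and $r\to\infty$, the pair $(\theta_s,\Theta_s)$ tends to $13\mp12\cos(\pi/(2s))$. In the limit, $4.75<\kappa_2<4.77$ and $\kappa_s<25$, so the ratios with $s<s_1$ are below $6$ for large $r$. Moreover, $21\le\Theta_s\le26$ for $s\ge2$, so the remaining ratios are at most $4\cdot26/21<6$. Therefore $m_6=r+1$ and $\bb_{m_6}=\mb A^{-1}\mb b$.

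Finally, $\mb u^\top\ba=0$, $\|\mb u\|\to1$ and $\mb u^\top\mb A^{-1}\mb b\to1$. Hence $\liminf\|\bb_{m_6}-\ba\|\ge1$, whereas $\|\ba\|^2\to\int x^{-2}d\mu<1$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ahn and Horenstein(2013)]{ahn2013}
S.~C. Ahn and A.~R. Horenstein. Eigenvalue ratio test for the number of factors. \emph{Econometrica}, 81:1203--1227, 2013.

\bibitem[Blanchard and Kr\"amer(2010)]{blanchard2010}
G.~Blanchard and N.~Kr\"amer. Kernel partial least squares is universally consistent. In \emph{AISTATS}, 2010. arXiv:0902.4380.

\bibitem[Carpraux et~al.(1996)]{carpraux1996}
J.-F. Carpraux, S.~K. Godunov and S.~V. Kuznetsov. Condition number of the Krylov bases and subspaces. \emph{Linear Algebra Appl.}, 248:137--160, 1996.

\bibitem[Castelli(2026)]{castelli2026}
L.~Castelli. Estimation of projection operators with Gaussian noise. arXiv:2603.26850, 2026.

\bibitem[Castelli et~al.(2024)]{castelli2024}
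L.~Castelli, I.~Gannaz and C.~Marteau. Regularization and prediction results for PLS regression. arXiv:2410.10237, 2024.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366. North-Holland, 2001.

\bibitem[Davis and Kahan(1970)]{davis1970}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem[Finocchio and Krivobokova(2023)]{fk2023}
G.~Finocchio and T.~Krivobokova. An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377, 2023. We refer to the revised version.

\bibitem[Finocchio and Krivobokova(2026)]{fk2026}
G.~Finocchio and T.~Krivobokova. On identification in ill-posed linear regression. arXiv:2505.01297, version of March 2026.

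\bibitem[Forsythe and Straus(1955)]{forsythe1955}
G.~E. Forsythe and E.~G. Straus. On best conditioned matrices. \emph{Proc. Amer. Math. Soc.}, 6:340--345, 1955.

\bibitem[Hanke(1995)]{hanke1995}
M.~Hanke. \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}. Longman, 1995.

\bibitem[Helland(1990)]{helland1990}
I.~S. Helland. Partial least squares regression and statistical models. \emph{Scand. J. Statist.}, 17:97--114, 1990.

\bibitem[Kac et~al.(1953)]{kms1953}
M.~Kac, W.~L. Murdock and G.~Szeg\H{o}. On the eigen-values of certain Hermitian forms. \emph{J. Rational Mech. Anal.}, 2:767--800, 1953.

\bibitem[Knyazev and Neymeyr(2003)]{knyazev2003}
A.~V. Knyazev and K.~Neymeyr. A geometric theory for preconditioned inverse iteration III. \emph{Linear Algebra Appl.}, 358:95--114, 2003.

\bibitem[Krivobokova et~al.(2012)]{kriv2012}
T.~Krivobokova, R.~Briones, J.~S. Hub, A.~Munk and B.~L. de~Groot. Partial least-squares functional mode analysis: application to the membrane proteins AQP1, Aqy1, and CLC-ec1. \emph{Biophys. J.}, 103:786--796, 2012.

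\bibitem[Lam and Yao(2012)]{lam2012}
C.~Lam and Q.~Yao. Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Ann. Statist.}, 40:694--726, 2012.

\bibitem[Nemirovskii(1986)]{nemirovskii1986}
A.~S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. \emph{USSR Comput. Math. Math. Phys.}, 26(2):7--16, 1986.

\bibitem[Scott(1979)]{scott1979}
D.~S. Scott. How to make the Lanczos algorithm converge slowly. \emph{Math. Comp.}, 33:239--247, 1979.

\bibitem[Singer et~al.(2016)]{singer2016}
M.~Singer, T.~Krivobokova, A.~Munk and B.~de~Groot. Partial least squares for dependent data. \emph{Biometrika}, 103:351--362, 2016.

\bibitem[Stahl and Totik(1992)]{stahl1992}
H.~Stahl and V.~Totik. \emph{General Orthogonal Polynomials}. Cambridge University Press, 1992.

\bibitem[Szeg\H{o}(1975)]{szego1975}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

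\end{thebibliography}

\end{document}
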